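\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}

\title{Sparse Path Signatures on Lie Groups:\\ A M\"untz--Sz\'asz Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Ghrist proved that the normalized path signature is an injective, universal and characteristic feature map for piecewise regular paths in a Lie group. We determine exactly which levels of the signature are needed for each of these properties. For paths of finite length, the levels in a set $A$ give an injective map if and only if $A$ has infinitely many odd elements. They give a universal and characteristic map if and only if $\sum 1/m$ diverges over both the even and the odd elements of $A$. For $p$-rough paths, the exact condition is divergence over both the even and the odd multiples in $A$ of every integer $k\le p$. No compactness or moment assumption is made. Whenever the condition holds, one scalar feature from each retained level already suffices. For paths of bounded length, we also recover the missing levels at an explicit rate.
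\end{abstract}

\section{Introduction}

A time series with geometric constraints, such as the motion of a rigid body or of a human skeleton, is naturally a path in a Lie group $G$. Its \emph{path signature} is a sequence of tensors, called \emph{levels}, and if $G$ has dimension $N$ then level $m$ has $N^m$ coordinates. Building on \citet{CO}, \citet{LG} showed that a normalized signature distinguishes paths up to tree-like equivalence, approximates every bounded continuous function of a path, and determines the law of a random path.

Their theorem concerns the signature with all of its levels. There are several reasons to ask what remains when levels are missing.
\begin{itemize}
\item Signature kernels are often modified by weighting the levels \citep{CLX}. One would like to know which weights may be zero.
\item A two-sample test compares expected signatures level by level. One would like to know on which sets of levels two different laws can agree.
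\item Chen's theorem says that the signature determines the path. One would like to know how much of the signature this requires.
\end{itemize}
We answer these questions with necessary and sufficient conditions, for piecewise regular paths and for rough paths of every order.

\subsection{Contributions}

The answers depend on the following subsets of the set of retained levels.

\begin{definition}
For $A\subseteq\N=\{1,2,\dots\}$ and $k\in\N$, let
\[
A_k^+=A\cap\{2k,4k,6k,\dots\},\qquad A_k^-=A\cap\{k,3k,5k,\dots\}.
\]
A set $E\subseteq \N$ is a \emph{M\"untz set} if $\sum_{m\in E}1/m=\infty$.
\end{definition}

Let $N\ge2$, and let $\Phi_A$ consist of the constant term of the normalized signature and its levels in $A$. The normalizing factor may be computed from the whole signature or from the retained levels alone. Our main result, Theorem~\ref{thm:main}, describes $\Phi_A$ on tree-like equivalence classes of $p$-rough paths in $G$. The piecewise regular paths of \citet{LG} fall under $p=1$.
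\begin{enumerate}
\item \textbf{(Separating paths)} The map $\Phi_A$ is injective if and only if $A_k^-$ is infinite for every $k\le p$. There is one exception: when $N=2$ and $2\le p<4$, the set $A_2^-$ need only be nonempty.
\item \textbf{(Interpolating data)} Its kernel is strictly positive definite if and only if $A_k^+$ and $A_k^-$ are infinite for every $k\le p$.
\item \textbf{(Functions and measures)} It is universal if and only if it is characteristic, and this happens if and only if $A_k^+$ and $A_k^-$ are M\"untz sets for every $k\le p$.
\item \textbf{(One feature per level)} In that case the $N^m$ coordinates of each retained level can be replaced by a single linear combination of them.
\end{enumerate}
The main theorem of \citet{LG} is the case $A=\N$, $p=1$. Its conclusions remain true if we keep only the levels indexed by primes and twice primes. There is also a set of density zero that works for all $p$ at once.

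Two further results complement the theorem. After the time transformation, every M\"untz set of levels suffices, whatever the roughness (Corollary~\ref{cor:time}). For paths of bounded length, the missing levels can be recovered linearly, with an error that is exponentially small in $\sum 1/m$, and one iterated integral per retained level suffices (Section~\ref{ssec:recover}).

\subsection{Previous and related work}

Injectivity of the full signature is due to \citet{Chen}, \citet{HL} and \citet{BGLY}, in increasing generality. \citet{CO} introduced tensor normalization and proved that the normalized signature is universal and characteristic, also for rough paths. \citet{LG} treated Lie groups. Universality has since been extended to weighted spaces \citep{CST}, to derivatives \citep{ST}, to infinite-dimensional and non-geometric rough paths \citep{CKM,CKP}, and to $L^p$ spaces \citep{CFL}. Approximation rates are studied by \citet{HSS}. These results allow every level, or every level up to a truncation. So do the results on compact sets for kernels with positive weights \citep{CS}. To our knowledge, the sets of levels that suffice have not been characterized before.

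The model for our theorem is the theory of dot product kernels $\sum_m a_m\langle x,y\rangle^m$ on $\R^N$, with $a_m\ge0$ and $a_0>0$. Such a kernel is strictly positive definite exactly when infinitely many even and infinitely many odd exponents occur \citep{Pinkus}. It is universal exactly when both families of exponents are M\"untz sets \citep{DM}. There one can reduce to a single variable, because powers of linear forms span the polynomials. The algebra of signature coordinates has new generators in every degree, and $A$ may contain no multiple of the degree of a given generator. This is why a different argument is needed, and why the answer depends on the regularity of the paths.

Two earlier results concern individual levels. \citet{BG}, following \citet{CLN}, proved that a path of finite length which is not tree-like has only finitely many zero levels. We use a version of this for rough paths as a tool, and prove it in Appendix~\ref{apx:period} to keep the paper self-contained. \citet{Schell} recovers a path of finite length from the consecutive levels $n-1$ and $n$ as $n\to\infty$. He also writes signature coordinates as moments of a measure, a viewpoint we use in Section~\ref{ssec:recover}.

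\medskip
Section~\ref{sec:paths} sets up paths and signatures. Section~\ref{sec:levels} studies what a set of levels says about a single path. Section~\ref{sec:kernel} passes to measures and proves the main theorem, and Section~\ref{sec:examples} gives examples.

\subsection{Notation}

Throughout, $G$ is a Lie group of dimension $N\ge2$, and $V$ is the vector space underlying its Lie algebra, with an orthonormal basis $e_1,\dots,e_N$. An element $\bt$ of $T((V))=\prod_{m\ge0}V^{\otimes m}$ has levels $\bt_m$ and coordinates $\bt^I$. We write $\|\bt\|^2=\sum_I(\bt^I)^2$. The set $T_1=\{\bt:\bt_0=1,\ \|\bt\|<\infty\}$ carries the norm topology. Dilation and selection of levels are denoted by
\[
\delta_s\bt=\sum_{m\ge0}s^m\bt_m,\qquad \pi_A\bt=\bt_0+\sum_{m\in A}\bt_m .
\]
The tensor exponential is $\exp_\otimes$. A \emph{measure} is a finite signed Borel measure. It is \emph{regular} if its variation is inner regular with respect to compact sets. The image of $\mu$ under a map $F$ is $F_\#\mu$.

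\section{Lie groups, paths, and signatures}
\label{sec:paths}

\subsection{Paths on Lie groups}

Let $\omega_1,\dots,\omega_N$ be the left-invariant $1$-forms dual to the basis. A continuous path $\gamma:[0,1]\to G$ of finite length is determined by $\gamma_0$ and the path $x$ in $V$ with components $x^i_t=\int_0^t\omega_i(d\gamma)$. Its signature has coordinates
\[
S^I(\gamma)=\int_{0<t_1<\dots<t_m<1}dx^{i_1}_{t_1}\cdots dx^{i_m}_{t_m},\qquad I=(i_1,\dots,i_m);
\]
see \citet[Section 3.2]{LG}. We describe rougher paths in the same way.

\begin{definition}
Let $p\ge1$. A \emph{$p$-rough path in $G$} is an initial point together with a weakly geometric $p$-rough path $\bx$ in $V$, regarded as the driver of the left-invariant equation $d\gamma=\sum_ie_i(\gamma)\,dx^i$. The space of these paths is $P_pG$.
\end{definition}

Here $\bx$ is a continuous path of finite $p$-variation, started at $1$, in the free nilpotent group of step $\lfloor p\rfloor$. By Lyons' extension theorem it extends uniquely to a path $X$ in $T((V))$ with $X_0=1$ and finite $p$-variation, increments being measured by $\sup_{m\ge1}\|(X_s^{-1}X_t)_m\|^{1/m}$ \citep[Proposition 2.1]{BGLY}. We call $X$ the \emph{signature path}, and set $S(\gamma)=X_1\in T_1$.

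Concatenating paths multiplies their signatures. The \emph{Lie algebra scaling} $s\cdot\gamma$ replaces $\bx$ by $\delta_s\bx$, so that $S(s\cdot\gamma)=\delta_sS(\gamma)$.

\begin{example}\label{ex:pure}
Let $\ell\in V^{\otimes k}$ be a homogeneous element of the free Lie algebra on $V$, with $k\le p$. The path $t\mapsto\exp_\otimes(t\ell)$ has finite $p$-variation, so it is a signature path. Hence every finite product of such exponentials is the signature of a path in $P_pG$. When $p=1$ this path can be taken piecewise regular.
\end{example}

\subsection{The space of equivalence classes}

Two paths have the same signature exactly when they are tree-like equivalent, where the equivalence includes left translation \citep{Chen,HL,BGLY}. From now on $\cX$ denotes the set of equivalence classes in $P_pG$. When $p=1$, we also allow $\cX$ to be the subset $\widetilde{PG}$ of classes of piecewise regular paths.

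\begin{definition}
A topology on $\cX$ is \emph{admissible} if $S:\cX\to T_1$ is continuous and $s\mapsto s\cdot\gamma$ is continuous on $[0,1]$ for each $\gamma\in\cX$.
\end{definition}

The topology induced by $S$ is admissible. So is the quotient of the $p$-variation topology, because each level is continuous and the levels decay factorially, uniformly on bounded sets. For $p=1$ this is the quotient of the metric topology used by \citet{LG}. In an admissible topology bounded continuous functions separate points, so $\cX$ is Hausdorff.

\section{Levels of the path signature}
\label{sec:levels}

In this section we attach an integer, the period, to each nontrivial signature. We then show that a signature of period $d$ is determined by any infinite set of levels that are odd multiples of $d$.

\subsection{The period of a signature}

Let $\cG$ be the set of $g\in T((V))$ with $g_0=1$ that satisfy the shuffle identity
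\[
g^Ig^J=\sum_{K\in\mathrm{Sh}(I,J)}g^K ,
\]
where the shuffles of $I$ and $J$ are counted with multiplicity. It is a group containing all signatures. We give it the topology of coordinatewise convergence, in which it is Polish.

A \emph{form of degree $m$} is a linear combination of the coordinates $g\mapsto g^I$ with $|I|=m$, viewed as a function on $\cG$. Let $\cR_m$ be the space of these forms. The shuffle identity gives
\begin{equation}\label{eq:graded}
\cR_m\cR_n\subseteq\cR_{m+n}.
\end{equation}

\begin{definition}
The \emph{period} of $g\in\cG\setminus\{1\}$ is $\gcd\{m\ge1:g_m\neq0\}$. Let $\cG_d$ be the Borel set of elements of period $d$. Let $\cG^{(d)}$ be the subgroup of elements that vanish at all levels not divisible by $d$. For $g\in\cG^{(d)}$, put
\[
\theta_dg=\sum_{n\ge0}(-1)^ng_{dn}.
\]
\end{definition}

The map $\theta_d$ preserves the shuffle identity, products and the norm of each level. It is therefore an involutive automorphism of $\cG^{(d)}$. Its fixed set is $\cG^{(2d)}$. The first part of the next lemma is the semigroup observation of \citet{BG}.

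\begin{lemma}\label{lem:fibre}
Let $g\in\cG_d$.
\begin{enumerate}
\item We have $g_m\ne0$ for every sufficiently large multiple $m$ of $d$.
\item If $h\in\cG$ and $\pi_{n\N}h=\pi_{n\N}g$ for some $n\in\N$, then $h=g$ or $h=\theta_dg$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:graded}, the set $\Sigma=\{m\ge1:g_m\ne0\}$ is closed under addition. Such a set contains all large multiples of its greatest common divisor.

For the second part, let $u\in\cR_m$. Then $u^n\in\cR_{nm}$, so $u(g)^n=u(h)^n$ and $u(h)=\pm u(g)$. A vector space is not a union of two proper subspaces, so $h_m=\epsilon_mg_m$ for some sign $\epsilon_m$. By \eqref{eq:graded}, $\epsilon_{a+b}=\epsilon_a\epsilon_b$ for $a,b\in\Sigma$. Choose $a$ with $a,a+d\in\Sigma$ and put $\epsilon=\epsilon_{a+d}/\epsilon_a$. For $m=jd\in\Sigma$, the identity $m+ja=j(a+d)$ gives $\epsilon_m=\epsilon^j$.
\end{proof}

Regularity enters through the following auxiliary fact.

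\begin{proposition}\label{prop:period}
Suppose that $\gamma\in P_pG$ has a signature of period $d$. Then $\gamma$ is equivalent to a path in $P_pG$ whose signature path stays in $\cG^{(d)}$. In particular, $d\le p$.
\end{proposition}

For $p=1$ this is Theorem 2 of \citet{BG}. The general case is proved in Appendix~\ref{apx:period}.

\subsection{Injectivity from sparse levels}

The idea is to move a missing form into a retained level by multiplying it by forms whose values are known and nonzero.

\begin{proposition}\label{prop:inj}
Let $g\in\cG_d$ and suppose that $A_d^-$ is infinite. If $h\in\cG$ and $\pi_Ah=\pi_Ag$, then $h=g$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:fibre}, there are $k\in A_d^-$ and a coordinate $f$ of degree $k$ with $f(g)\neq0$. Some residue class modulo $k$ contains infinitely many elements of $A_d^-$. Choose a coordinate $q$ with $q(g)\ne0$ whose degree is one of these elements.

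Let $u$ be a form whose degree is divisible by $k$. For some $r\geq 0$, the degree of $f^rqu$ lies in $A$. Each of $f$, $q$ and $f^rqu$ takes the same value at $g$ and $h$, and hence so does $u$. Lemma~\ref{lem:fibre} now gives $h\in\{g,\theta_dg\}$. The second possibility is excluded because $f(\theta_dg)=-f(g)$.
\end{proof}

\section{The sparse path signature kernel for Lie groups}
\label{sec:kernel}

We first recall the kernel properties and the classical M\"untz--Sz\'asz theorem. We then prove an analogue of Proposition~\ref{prop:inj} for measures and deduce the main theorem.

\subsection{Background on universal and characteristic kernels}

Let $\cY$ be a Hausdorff space. The \emph{strict topology} on $C_b(\cY)$ is generated by the seminorms $\sup|f\psi|$, where $\psi$ is bounded and, for each $\epsilon>0$, satisfies $|\psi|<\epsilon$ outside some compact set \citep{Giles}.

\begin{definition}
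Let $\Phi$ be a bounded continuous map from $\cY$ to a Hilbert space.
\begin{enumerate}
\item It is \emph{universal} if the functions $\langle\ell,\Phi(\cdot)\rangle$ are dense in $C_b(\cY)$ for the strict topology.
\item It is \emph{characteristic} if $\mu\mapsto\int\Phi\,d\mu$ is injective on regular measures.
\item Its kernel $\langle\Phi(\cdot),\Phi(\cdot)\rangle$ is \emph{strictly positive definite} if all Gram matrices at distinct points are nonsingular. Equivalently, $\mu\mapsto\int\Phi\,d\mu$ is injective on finitely supported measures.
\end{enumerate}
\end{definition}

We need one half of the usual duality \citep{Giles,CO}. We recall its proof, since we do not assume metrizability.

\begin{lemma}\label{lem:dual}
A characteristic feature map is universal.
\end{lemma}
\begin{proof}
Let $L$ be a strictly continuous linear functional, so that $|Lf|\le\sup|f\psi|$ for some $\psi$ as above, with $|\psi|\le C$. Choose compact sets $K_n$ outside which $|\psi|\le2^{-n}C$. Then $|Lf|\le2C\sum_{n\ge1}2^{-n}\sup_{K_n}|f|$. The Hahn--Banach theorem on the $\ell^1$-sum of the spaces $C(K_n)$, followed by the Riesz theorem, represents $L$ by a regular measure. If $L$ annihilates every $\langle\ell,\Phi(\cdot)\rangle$, this measure is zero. Density follows by Hahn--Banach.
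\end{proof}

\begin{theorem}[M\"untz--Sz\'asz]\label{thm:muntz}
Let $E\subseteq\N$ and $C>0$. There is a nonzero measure on $[0,C]$ annihilating $1$ and all $t^n$ with $n\in E$ if and only if $E$ is not a M\"untz set.
\end{theorem}

See \citet[Section 4.2]{BE}. For finitely supported measures, the same statement holds with ``infinite'' in place of ``a M\"untz set''. Indeed, when $E$ is infinite the largest point of the support dominates the high moments, and when $E$ is finite a measure exists by linear algebra.

\begin{lemma}\label{lem:split}
Any countable family of M\"untz sets has pairwise disjoint M\"untz subsets.
\end{lemma}
\begin{proof}
List the members of the family so that each occurs infinitely often. At each step, take from the current set a finite block with reciprocal sum at least $1$, lying beyond all earlier blocks.
\end{proof}

\subsection{Moments at sparse levels}
\label{ssec:moments}

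Fix $A\subseteq\N$ and $K>0$, and let $\cK=\{g\in\cG:\|\pi_Ag\|\le K\}$. Every form with degree in $A$ is bounded on $\cK$. Other forms need not be.

Call a pair $(f,v)$ of coordinates \emph{good} if $k=\deg f$ lies in $A$ and $A\cap(\deg v+2k\N)$ is a M\"untz set. There are countably many good pairs. Using Lemma~\ref{lem:split}, choose pairwise disjoint M\"untz sets $E(f,v)\subseteq A\cap(\deg v+2k\N)$. For each $m\in A$, define a single form $u_m\in\cR_m$ by
\begin{equation}\label{eq:um}
u_m=f^{2r}v\qquad\text{if } m=\deg v+2kr\in E(f,v),
\end{equation}
and by $u_m=0$ if $m$ lies in none of these sets. The forms $u_m$ depend only on $A$ and $N$.

\begin{lemma}\label{lem:local}
Let $\mu$ be a measure on $\cK$ with $\int u_m\,d\mu=0$ for all $m\in A$. For every good pair $(f,v)$ and every $\epsilon>0$, the coordinate $v$ is bounded on $\cK\cap\{|f|\ge\epsilon\}$, and
\[
\int_{\{|f|\ge\epsilon\}}v\,d\mu=0 .
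\]
\end{lemma}
\begin{proof}
The exponents $r$ that occur in \eqref{eq:um} for this pair form a M\"untz set. Let $r_0$ be the least of them. Both $f$ and $f^{2r_0}v$ are bounded on $\cK$, which proves the first claim.

The measure $(f^2)_\#(f^{2r_0}v\,\mu)$ has compact support in $[0,\infty)$. It annihilates $t^{r-r_0}$ for each of these exponents, including $r=r_0$. By Theorem~\ref{thm:muntz} it is zero. Integrating $t^{-r_0}\mathbf 1_{\{t\ge\epsilon^2\}}$ against it proves the second claim.
\end{proof}

The next proposition is the central step. The retained forms need not span an algebra, so the Stone--Weierstrass theorem does not apply to them. However, on the set $\{|f|\ge\epsilon\}$, Lemma~\ref{lem:local} supplies whole arithmetic progressions of degrees. Each progression gives a module over an algebra whose fibres have at most two points, and two such modules are enough to tell those points apart.

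\begin{proposition}\label{prop:moment}
Let $\mu$ be a measure on $\cK$ and let $d\in\N$. Then $|\mu|(\cK\cap\cG_d)=0$ in each of the following cases.
\begin{enumerate}
\item The sets $A_d^\pm$ are M\"untz sets, and $\int u_m\,d\mu=0$ for all $m\in A$.
\item The sets $A_d^\pm$ are infinite, $\mu$ has finite support, and $\int g_m\,d\mu(g)=0$ for all $m\in A$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider the first case, and fix $h\in\cK\cap\cG_d$. By Lemma~\ref{lem:fibre}, there are $k\in A_d^-$ and a coordinate $f$ of degree $k$ with $f(h)\ne0$. For each sign, some residue class modulo $2k$ meets $A_d^\pm$ in a M\"untz set. Choose a coordinate $q_\pm$ with $q_\pm(h)\ne0$ whose degree lies in this intersection. Put
\[
b=(q_+q_-)^{2k},\qquad U=\{g\in\cK:|f(g)|\ge\epsilon,\ b(g)\ge\epsilon\},
\]
where $\epsilon>0$ is rational and small enough that $h\in U$. As $h$ varies, only countably many sets $U$ arise. It therefore suffices to prove that $|\mu|(U\cap\cG_d)=0$.

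\emph{Step 1: localization.} Let $\cR=\sum_{n\ge0}\cR_{2kn}$. This is an algebra containing $1$ and $b$. If $u\in\cR$, then $q_\pm u$ is a linear combination of coordinates $v$ for which $(f,v)$ is good. By Lemma~\ref{lem:local}, $q_\pm u$ is bounded on $\cK\cap\{|f|\ge\epsilon\}$ and has integral zero over this set.

Apply this to $b^nu$ for all $n\ge0$. Since $b$ is bounded on $\cK$, the measure $b_\#(\mathbf 1_{\{|f|\ge\epsilon\}}q_\pm u\,\mu)$ has compact support. All of its moments vanish, so it is zero. Consequently
\begin{equation}\label{eq:module}
\int_Uq_\pm u\,d\mu=0\qquad\text{for all }u\in\cR .
\end{equation}

\emph{Step 2: projection.} On $U$, the function $|q_+q_-|$ is bounded away from zero and $q_-$ is bounded. So $|q_+|$ is bounded away from zero, and every $u\in\cR$ is bounded on $U$. Thus $\pi=\pi_{2k\N}$ maps $U$ into a countable product of compact intervals. Polynomials in the coordinates of this product pull back to elements of $\cR$. By \eqref{eq:module} and the Stone--Weierstrass theorem,
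\begin{equation}\label{eq:push}
\pi_\#(\mathbf 1_Uq_+\mu)=\pi_\#(\mathbf 1_Uq_-\mu)=0 .
\end{equation}

\emph{Step 3: separating each fibre.} The involution $\theta=\theta_d$ maps $U\cap\cG_d$ to itself. On this set,
\[
\pi\circ\theta=\pi,\qquad q_+\circ\theta=q_+,\qquad q_-\circ\theta=-q_- .
\]
Let $C\subseteq U\cap\cG_d$ be a compact set on which each of $q_+$ and $q_-$ has constant sign. Then $C$ and $\theta C$ are disjoint, and Lemma~\ref{lem:fibre} gives $\cG\cap\pi^{-1}(\pi C)=C\cup\theta C$.

The functions $|q_\pm|=|q_\pm^{2k}|^{1/(2k)}$ are continuous functions of $\pi(g)$, and they do not vanish on the compact set $\pi C$. We may therefore integrate $\mathbf 1_{\pi C}/|q_\pm|$ against the corresponding measure in \eqref{eq:push}. This gives
\[
\mu(C)+\mu(\theta C)=0,\qquad\mu(C)-\mu(\theta C)=0 .
\]
Hence $\mu(C)=0$. Every measure on a Polish space is regular, and there are only four sign patterns, so $|\mu|(U\cap\cG_d)=0$.

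In the second case, require in the definition of a good pair only that $A\cap(\deg v+2k\N)$ be infinite. The proof of Lemma~\ref{lem:local} applies to all the forms $f^{2r}v$ with degree in $A$, using the finitely supported version of Theorem~\ref{thm:muntz}. The argument above then goes through with ``infinite'' in place of ``M\"untz''.
\end{proof}

\subsection{The sparse path signature kernel}

Following \citet{CO}, a \emph{tensor normalization} is a continuous injection $\Lambda:T_1\to\{\bt\in T_1:\|\bt\|\le K\}$ of the form $\Lambda(\bt)=\delta_{\lambda(\bt)}\bt$, with $\lambda(\bt)>0$.

\begin{definition}
Fix a tensor normalization $\Lambda$ and sets $A\subseteq B\subseteq\N$. The \emph{sparse normalized signature} is
\[
\Phi_A=\pi_A\circ\Lambda\circ\pi_B\circ S:\cX\to T_1 .
\]
\end{definition}

With $B=\N$ we delete levels from the feature map of \citet{LG}. With $B=A$ the deleted levels are not used at all. The choice of $B$ will not affect the result.

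\begin{theorem}\label{thm:main}
Let $G$ be a Lie group of dimension $N\ge2$, let $p\ge1$, and give $\cX$ an admissible topology. The map $\Phi_A$ is bounded and continuous, and the following statements hold. In each of them, $k$ ranges over the integers $1\le k\le p$.
\begin{enumerate}
\item The map $\Phi_A$ is injective if and only if every $A_k^-$ is infinite. When $N=2$ and $2\le p<4$, the condition for $k=2$ is to be replaced by $A_2^-\neq\emptyset$.
\item The kernel of $\Phi_A$ is strictly positive definite if and only if every $A_k^+$ and every $A_k^-$ is infinite.
\item The following are equivalent:
\begin{enumerate}
\item $\Phi_A$ is universal to $C_b(\cX)$ with the strict topology;
\item $\Phi_A$ is characteristic to the regular measures on $\cX$;
\item $\displaystyle\sum_{m\in A_k^+}\frac1m=\sum_{m\in A_k^-}\frac1m=\infty$ for every $k$.
\end{enumerate}
\item If \textup{(c)} holds, there are tensors $\ell_m\in V^{\otimes m}$ of norm at most $1$, depending only on $A$ and $N$, such that the $\ell^2$-valued map
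\[
\phi_A(\gamma)=\Big(1,\ \big(\langle\ell_m,\Phi_A(\gamma)\rangle\big)_{m\in A}\Big)
\]
is injective, universal and characteristic.
\end{enumerate}
\end{theorem}

\begin{proof}
Boundedness and continuity are immediate. Define
\[
\Psi(\gamma)=\delta_{\lambda(\pi_BS(\gamma))}S(\gamma).
\]
Then $\Psi(\gamma)\in S(\cX)\cap\cK$, and we have $\pi_A\Psi=\Phi_A$ and $\pi_B\Psi=\Lambda\pi_BS$.

\medskip\noindent\emph{Sufficiency in 1.} We first show that $\pi_A$ is injective on $S(\cX)$. Outside the exceptional case, this follows from Propositions~\ref{prop:period} and~\ref{prop:inj}.

Suppose that $N=2$ and $2\le p<4$. The same propositions settle any pair of signatures of which one has period $1$ or $3$, so it remains to compare signatures in $\cG^{(2)}$. By Proposition~\ref{prop:period}, each of these comes from a rough path whose odd levels vanish. Its second level is antisymmetric by the shuffle identity, so it equals $a_t[e_1,e_2]$, where the bracket is the tensor commutator. Since $p<4$, uniqueness in the extension theorem gives $X_t=\exp_\otimes(a_t[e_1,e_2])$. Any level in $A_2^-$ reveals an odd power of $a_1$, and so determines the signature.

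Now suppose $\Phi_A(\alpha)=\Phi_A(\beta)$. Injectivity of $\pi_A$ gives $\Psi(\alpha)=\Psi(\beta)$. Applying $\pi_B$ and using injectivity of $\Lambda$, we get $\pi_BS(\alpha)=\pi_BS(\beta)$. Injectivity of $\pi_A$ then gives $S(\alpha)=S(\beta)$.

\medskip\noindent\emph{Sufficiency in 2 and 3, and proof of 4.} Under any of these hypotheses, $\Phi_A$ is injective by part 1. For each nontrivial $\gamma$ there is $m\in A$ with $S(\gamma)_m\ne0$, and then
\[
\lambda(\pi_BS(\gamma))^m=\|\Phi_A(\gamma)_m\|\big/\|S(\gamma)_m\| .
\]
So $\Psi:\cX\to\cK$ is continuous away from the trivial class, and in particular it is Borel.

Assume (c). Let $\ell_m$ be a tensor representing the form $u_m$ of \eqref{eq:um}, multiplied by a positive constant so that its norm is at most $1$. Let $\mu$ be a regular measure with $\int\phi_A\,d\mu=0$. By Proposition~\ref{prop:period}, $\Psi_\#\mu$ is concentrated on $\{1\}\cup\bigcup_{d\le p}\cG_d$. By Proposition~\ref{prop:moment}, it is concentrated on $\{1\}$. Its total mass is zero, so $\Psi_\#\mu=0$.

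If $C\subseteq\cX$ is compact, then $\pi_A^{-1}(\Phi_A(C))$ is closed in $\cG$, and its preimage under $\Psi$ is $C$. Thus $\mu(C)=0$, and $\mu=0$ by regularity. This shows that $\phi_A$ is characteristic, and therefore injective. Since $\phi_A$ is a bounded linear image of $\Phi_A$, the latter is characteristic too. Both are universal by Lemma~\ref{lem:dual}. The same argument, with the second case of Proposition~\ref{prop:moment}, proves sufficiency in 2.

\medskip\noindent\emph{Undoing the normalization.} Each of strict positive definiteness, (a) and (b) implies injectivity. For all the converse statements we may therefore assume that $\Phi_A$ is injective, and hence that $\Psi$ is injective.

Let $\gamma$ be nontrivial, and put $g=S(\gamma)$. Then $g_m\ne0$ for some $m\in A$. We have $\Psi(s\cdot\gamma)=\delta_{\rho(s)}g$, where
\[
\rho(s)=\big(\|\Phi_A(s\cdot\gamma)_m\|\big/\|g_m\|\big)^{1/m}.
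\]
The function $\rho$ is continuous and injective on $[0,1]$, and $\rho(0)=0$. It is thus a homeomorphism onto $[0,\rho(1)]$. It follows that
\begin{equation}\label{eq:ray}
r\longmapsto\Psi^{-1}(\delta_rg)\quad\text{is defined and continuous for all small } r\ge0 .
\end{equation}

\medskip\noindent\emph{Necessity in 1.} Suppose that the condition fails for some $k\le p$. We will find $g\in\cG^{(k)}$ that vanishes at the levels in $A_k^-$, such that $g$ and $\theta_kg$ are distinct elements of $S(\cX)$. Then $\pi_A\delta_rg=\pi_A\delta_r\theta_kg$ for all $r$, and \eqref{eq:ray} contradicts injectivity.

Let $\ell\ne0$ be a homogeneous element of degree $k$ in the free Lie algebra. If $A_k^-$ is empty, take $g=\exp_\otimes(\ell)$.

Otherwise $A_k^-$ is finite and nonempty. Choose a homogeneous Lie element $\ell'$, linearly independent of $\ell$, whose degree is $k$ or $2k$ and is at most $p$. This is possible because the degree $k$ part of the free Lie algebra has dimension at least $2$ unless $N=k=2$. In that case the failure of the condition forces $p\ge4$, and we use degree $4$.

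Start from $\exp_\otimes(\ell)$, take the group commutator with $\exp_\otimes(\ell')$ a total of $2n$ times, and call the result $g$. Then
\[
g=1+(\operatorname{ad}\ell')^{2n}\ell+\text{terms of higher degree}.
\]
Subalgebras of free Lie algebras are free \citep[Chapter 2]{Reu}, so linearly independent elements do not commute. By induction, $(\operatorname{ad}\ell')^{2n}\ell\ne0$. Its degree is an odd multiple of $k$, so $g\ne\theta_kg$. For large $n$ this degree exceeds $\max A_k^-$. Finally, $g$ and $\theta_kg$ are products of the elements $\exp_\otimes(\pm\ell)$ and $\exp_\otimes(\pm\ell')$, so they lie in $S(\cX)$ by Example~\ref{ex:pure}.

\medskip\noindent\emph{Necessity in 2 and 3.} Fix $k\le p$ and $\ell$ as above. Applying \eqref{eq:ray} to $\exp_\otimes(\pm\ell)$ gives a continuous injection $c:[-\epsilon,\epsilon]\to\cX$ with
\[
\Phi_A(c(a))=1+\sum_{n:\,kn\in A}\frac{a^n}{n!}\,\ell^{\otimes n}.
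\]
Suppose that, for one choice of sign, $A_k^\pm$ is not a M\"untz set. Theorem~\ref{thm:muntz} provides a nonzero measure $\nu$ on $[0,\epsilon]$ that annihilates $1$ and every $a^n$ with $kn\in A_k^\pm$. It has total mass zero, so it is not concentrated at $0$. Let $\check\nu$ be its reflection in the origin. With the same choice of sign, $\nu\pm\check\nu$ is nonzero. It annihilates the functions just listed and all powers of the opposite parity.

Thus $\mu=c_\#(\nu\pm\check\nu)$ is a nonzero regular measure with $\int\Phi_A\,d\mu=0$, and (b) fails. Since $\mu$ has compact support, it defines a strictly continuous functional on $C_b(\cX)$. This functional is nonzero, because the restrictions of $C_b(\cX)$ to the support are dense by Stone--Weierstrass. So (a) fails too. If $A_k^\pm$ is finite, we may take $\nu$ finitely supported, and the kernel is not strictly positive definite.
\end{proof}

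\begin{remark}
Multiplying the retained levels by bounded nonzero weights does not change which measures have mean embedding zero. Theorem~\ref{thm:main} therefore classifies the normalized signature kernels with bounded level weights $w_m\ge0$ and $w_0>0$: take $A=\{m\ge1:w_m>0\}$.
\end{remark}

The time transformation $\gamma_t\mapsto(\gamma_t,t)\in G\times\R$ makes one coordinate of the first level positive. In that situation no arithmetic condition is needed.

\begin{corollary}\label{cor:time}
Let $\cY\subseteq\cX$ be a subspace on which $S^i>0$ for some fixed index $i$. If $A$ is a M\"untz set, then $\Phi_A$ is injective, universal and characteristic on $\cY$, for every $p$.
\end{corollary}
\begin{proof}
Put $f(g)=g^i$. On $\{f>0\}$, the form $f^m$ with $m\in A$ determines $f$. The forms $f^rv$ with degree in $A$ then determine every coordinate $v$. So $\pi_A$ is injective on $\{f>0\}$. As in the proof of the theorem, $\Phi_A$ is injective and $\Psi$ is continuous on $\cY$.

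Let $\mu$ be a regular measure on $\cY$ with $\int\Phi_A\,d\mu=0$. The measure $\Psi_\#\mu$ is concentrated on $\cK\cap\{f>0\}$, where $f$ is bounded because $f^m$ is. Repeat the proof of Lemma~\ref{lem:local} with $f$ in place of $f^2$. It shows that every coordinate, including the constant one, is bounded on $\cK\cap\{f\ge\epsilon\}$ and has integral zero there. By Stone--Weierstrass, $\Psi_\#\mu$ vanishes on this set for each $\epsilon>0$. We conclude as in the theorem.
\end{proof}

\subsection{Recovering the missing levels}
\label{ssec:recover}

For paths of bounded length no normalization is needed, and the approximation can be made explicit. Given $I=(i_1,\dots,i_k)$, let $I[n]$ be $I$ followed by $n$ further copies of $i_k$.

\begin{proposition}\label{prop:rate}
Let $k\ge1$ and $L>0$. Let $F\subseteq k+2\N$ be finite, and put $\sigma=\sum_{m\in F}1/m$. There are constants $c_m$, depending only on $k$, $L$ and $F$, such that
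\[
\Big|S^I(\gamma)-\sum_{m\in F}c_mS^{I[m-k]}(\gamma)\Big|\le\frac{L^k}{(k-1)!}\,e^{-\sigma}
\]
whenever $|I|=k$ and $\gamma$ has length at most $L$. Conversely, for $I=(1,\dots,1)$, every affine function of the levels in $F$ has worst-case error at least $C_kL^ke^{-(2k+1)\sigma}$, where $C_k>0$ depends only on $k$.
\end{proposition}
\begin{proof}
Put $z_t=x_1^{i_k}-x_t^{i_k}$, so that $|z_t|\le L$. Let $\nu$ be the measure $dX_t^{(i_1,\dots,i_{k-1})}$ on $[0,1]$, or the unit mass at $0$ if $k=1$. Its total variation is at most $L^{k-1}/(k-1)!$. Integrating out the repeated final index gives
\begin{equation}\label{eq:repeat}
(n+1)!\,S^{I[n]}(\gamma)=\int z_t^{\,n+1}\,d\nu(t),\qquad n\ge0 .
\end{equation}

We use the construction of \citet{vG}. List the numbers $m-k+1$ with $m\in F$ as $n_1,\dots,n_J$. Set $Q_0(t)=t$ and
\[
Q_j(t)=(n_j-1)\,t^{n_j}\int_t^1Q_{j-1}(s)\,s^{-1-n_j}\,ds .
\]
By induction, $Q_j(t)-t$ is a linear combination of $t^{n_1},\dots,t^{n_j}$, and $\sup_{[0,1]}|Q_j|\le(1-1/n_j)\sup_{[0,1]}|Q_{j-1}|$. All the exponents are odd, so $|Q_J|\le e^{-\sigma}$ on $[-1,1]$. Integrating $LQ_J(z_t/L)$ against $\nu$ and applying \eqref{eq:repeat} proves the upper bound.

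For the lower bound, restrict to the paths $x_t=taLe_1$ with $0\le a\le1$. The error is at least $L^k/k!$ times the $L^2[0,1]$ distance from $a^k$ to the span of the powers $a^m$ with $m\in F\cup\{0\}$. By M\"untz's formula \citep[Section 4.2]{BE}, this distance is
\[
\frac1{\sqrt{2k+1}}\prod_{m\in F\cup\{0\}}\frac{|m-k|}{m+k+1}.
\]
For $m\in F$, the corresponding factor equals $\exp\big(-(2k+1)/m+O_k(m^{-2})\big)$.
\end{proof}

Under a length bound, the scalar features in Theorem~\ref{thm:main} can therefore be taken to be single iterated integrals.

\begin{corollary}
Let $p=1$, and suppose that $A_1^+$ and $A_1^-$ are M\"untz sets. There are multi-indices $I_m$, one of each length $m\in A$, with the following property. For every compact set $C\subseteq\cX$ of classes with representatives of uniformly bounded length, the functions $1$ and $S^{I_m}$ span a uniformly dense subspace of the continuous functions on $C$.
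\end{corollary}
\begin{proof}
By Lemma~\ref{lem:split}, choose disjoint M\"untz sets $E_I\subseteq A\cap(|I|+2\N)$, one for each nonempty multi-index $I$. Set $I_m=I[m-|I|]$ for $m\in E_I$, and choose the remaining $I_m$ arbitrarily. By Proposition~\ref{prop:rate}, the closed span contains every $S^I$. These span an algebra that separates points, so Stone--Weierstrass applies.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Sets of levels}

The table lists, for several sets $A$, exactly the values of $p$ for which each property holds. The entries follow from Theorem~\ref{thm:main} and the fact that the primes form a M\"untz set.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Retained levels $A$ & Injective & \begin{tabular}{@{}c@{}}Strictly positive\\ definite\end{tabular} & \begin{tabular}{@{}c@{}}Universal and\\ characteristic\end{tabular}\\ \hline\hline
Odd primes & $p<2$ & never & never\\ \hline
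Squares & $p<2$ & $p<2$ & never\\ \hline
Primes and twice primes & $p<3$ & $p<2$ & $p<2$\\ \hline
All but the odd multiples of $n\ge2$ & $p<n$ & $p<n$ & $p<n$\\ \hline
$\{jq: j\in\N,\ q\text{ prime},\ q>2^j\}$ & all $p$ & all $p$ & all $p$\\ \hline
\end{tabular}
\end{center}

The first three rows show that the three properties are distinct. The fourth shows that the criterion changes at every integer value of $p$. The last set has $O(M\log\log M/\log M)$ elements up to $M$, so it has density zero.

\subsection{The role of normalization}

The full expected signature determines the law without any normalization, provided that it has infinite radius of convergence \citep{CL}. This fails for sparse sets of levels, even for $A=3\N$, which satisfies condition (c) for every $p$. We adapt the classical example of Stieltjes. On $(0,\infty)$, let
\[
d\nu(a)=a^2\operatorname{Im}\exp\big(-e^{-5\pi i/12}a^{5/4}\big)\,da .
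\]
For every $n\ge0$,
\[
\int a^{3n}\,d\nu(a)=\tfrac45\,\Gamma\big(\tfrac{12}5(n+1)\big)\sin\big((n+1)\pi\big)=0 .
\]
Rescale the positive and negative parts of $\nu$ to probability measures, and transport them to $\cX$ through the paths $x_t=tae_1$. The two resulting laws are distinct. Under each, the length has all exponential moments, so the radius of convergence is infinite. Yet their unnormalized expected signatures agree at every level in $3\N$.

\section{Conclusion}

The injectivity, universality and characteristicness of the normalized signature survive the removal of almost all levels, and Theorem~\ref{thm:main} says exactly which removals are allowed. The criterion combines the M\"untz condition with divisibility conditions governed by the roughness of the paths. The result concerns the information carried by the levels. It does not by itself give a faster or better conditioned algorithm for the kernel.

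Two questions remain open.
\begin{enumerate}
\item Corollary~\ref{cor:time} gives only a sufficient condition. The image of the time transformation is not closed under scaling, so our proof of necessity does not apply to it. What is the exact condition there, and does it depend on $\Lambda$?
\item Proposition~\ref{prop:rate} determines the rate of recovery up to a constant factor in the exponent. What is the optimal exponent?
\end{enumerate}

\appendix
\section{The period of a rough path signature}
\label{apx:period}

We prove Proposition~\ref{prop:period}. The division into an even and an odd case follows \citet{BG}, and the test form in the odd case is that of \citet{BGLY}. Where \citet{BG} use holomorphic approximation, we take a real odd root. We need two published facts.

\begin{enumerate}
\item[(R1)] \emph{Reduced paths} \citep[Lemma 4.6]{BGLY}. Every nontrivial signature of a weakly geometric $p$-rough path is the endpoint of an injective signature path of finite $p$-variation. This path is unique up to reparametrization.

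\item[(R2)] \emph{Rough integration} (\citealp[Sections 4.1--4.2]{BGLY}; \citealp[Chapters 8--10]{FV}). Let $y$ be a finite collection of coordinates of a signature path $X$. For smooth $F$ and $H$, the rough integral $\int_s^tF(y)\,dH(y)$ is defined. It is continuous in $(F,H)$ under locally uniform convergence of all derivatives. Moreover, there are paths of finite length whose signature paths converge to $X$ uniformly at each level, and whose Stieltjes integrals converge to all these rough integrals.
\end{enumerate}

Let $u\in\cR_a$ and $v\in\cR_b$ with $b\ge1$. Then
\begin{equation}\label{eq:integral}
\int_0^1u(X)\,dv(X)=w(X_1)\qquad\text{for some }w\in\cR_{a+b}.
\end{equation}
Indeed, for paths of finite length the shuffle identity gives $\int_0^1X^I\,dX^{(J,j)}=\sum_{K\in\mathrm{Sh}(I,J)}X_1^{(K,j)}$, and this passes to the limit by (R2).

\begin{proof}[Proof of Proposition~\ref{prop:period}]
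Let $X$ be the injective signature path ending at $g=S(\gamma)$. Let $e$ be the greatest common divisor of the positive levels at which $X$ is not identically zero. Then $X$ stays in $\cG^{(e)}$, and $e$ divides $d$. We show that $r=d/e$ equals $1$.

\emph{Suppose that $r$ is even.} The automorphism $\theta_e$ preserves the norm of each level. So $\theta_eX$ is an injective signature path of finite $p$-variation, and it ends at $\theta_eg=g$. By (R1), $\theta_eX=X\circ\tau$ for an increasing homeomorphism $\tau$ of $[0,1]$. Since $\theta_e$ is an involution, so is $\tau$. An increasing involution is the identity. Therefore $X$ stays in $\cG^{(2e)}$, contrary to the definition of $e$.

\emph{Suppose that $r>1$ is odd.} If a coordinate has degree divisible by $e$, then its $r$-th power has degree divisible by $d$. Real odd powers are injective, so $Y_t=\pi_{d\N}X_t$ determines $X_t$. Hence $Y$ is injective.

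Since $e\ne d$, there is a coordinate $q$, of degree divisible by $e$ but not by $d$, that does not vanish identically on $X$. Choose $0<t_1<t_2<t_3<t_4<1$ so that $q(X_t)\ne0$ on $[t_1,t_4]$. By compactness and injectivity of $Y$, some finite collection $y$ of coordinates of $Y$ of positive degree satisfies
\[
y([t_1,t_2])\cap y([t_3,t_4])=\emptyset,\qquad y([t_2,t_3])\cap y([0,t_1]\cup[t_4,1])=\emptyset .
\]
Enlarge $y$ to include all coordinates of degree $r\deg q$. Then $q^r=Q(y)$ on $\cG$ for a linear function $Q$.

Choose a smooth function $H$ equal to $0$ near $y([t_1,t_2])$ and to $1$ near $y([t_3,t_4])$. Choose a smooth function $\chi$ equal to $1$ near $y([t_2,t_3])$ and to $0$ near $y([0,t_1]\cup[t_4,1])\cup\{Q=0\}$. Splitting the integral at the four times gives
\begin{equation}\label{eq:one}
\int_0^1\chi(y)\,dH(y)=H(y_{t_3})-H(y_{t_2})=1 .
\end{equation}

On the other hand, let $F_1$ and $F_2$ be polynomials. By \eqref{eq:integral}, the integral $\int_0^1q(X)F_1(y)\,dF_2(y)$ is a sum of forms evaluated at $g$, each of degree congruent to $\deg q$ modulo $d$. It is therefore zero. By (R2) and polynomial approximation, it is zero for all smooth $F_1$ and $F_2$.

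Take $F_2=H$ and $F_1=\chi\,Q^{-1/r}$, using the real root and extending by zero across $\{Q=0\}$. Then $F_1$ is smooth, and $qF_1(y)=\chi(y)$ on all of $\cG$. So this integral agrees with the one in \eqref{eq:one} along the approximating paths of (R2), and hence along $X$. This is a contradiction.

Thus $e=d$, and $X$ stays in $\cG^{(d)}$. If $d>p$, then the levels $1,\dots,\lfloor p\rfloor$ of $X$ vanish, and $X$ is constant by uniqueness in the extension theorem. Since $g\ne1$, we conclude that $d\le p$.
\end{proof}

\end{document}
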